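\documentclass[prl,aps,onecolumn]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Global Landau damping and the circuits that can oscillate\\ in excitation-inhibition Kuramoto models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Averaging a network of neuronal oscillators with even pulses and phase response curves gives a Kuramoto model with an even coupling function. We determine which circuits of such populations can sustain a rhythm in the thermodynamic limit. We allow any smooth even coupling function, any positive H\"older continuous frequency densities, and any initial state of finite entropy. Suppose the circuit contains neither a reciprocal excitatory-inhibitory pair nor a longer loop whose gain depends on the direction of travel. Then the order parameters are square integrable in time and tend to zero, for every coupling strength and noise level, and for data of any size. Without noise the solution scatters to free rotation. This is Landau damping with no smallness assumption. Conversely, every other circuit has a rhythmic solution for suitable Lorentzian frequencies and weak noise. In the two-population model of Montbri\'o and Paz\'o, excitation leads inhibition, in a weighted time average, in every sustained rhythm.
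\end{abstract}

\maketitle

Feedback between excitatory (E) and inhibitory (I) neurons is a standard explanation of fast brain rhythms~\cite{WC72,BW12}. Montbri\'o and Paz\'o~\cite{MP18} brought this mechanism within reach of the Kuramoto model (KM)~\cite{Kur84}. Their two-population model, the EI-KM, has cosine rather than sine coupling. They concluded that it oscillates only through the joint action of both populations, and that excitation comes first. Their analysis of finite-amplitude rhythms uses Lorentzian frequencies, symmetric coupling constants, and fixed points of the Ott-Antonsen (OA) equations~\cite{OA08}. Yet phase-lagged models can behave very differently for other frequency distributions~\cite{OW12}, and a second harmonic in the coupling destroys the OA reduction. Is the EI loop really necessary, and what else could replace it?

The question is hard even for one population. Even coupling preserves phase volume~\cite{ABB16,Pik26,KFOB26}, and identical cosine-coupled oscillators are integrable~\cite{WS93}. Without noise, the mean-field equation is time reversible and conserves entropy, so a rhythm can fade only by Landau damping~\cite{SMM92}. For the KM, nonlinear damping has been proved near incoherence~\cite{Chi15,FGG16,Die16}. Global results cover sine coupling that is repulsive or below a threshold~\cite{Die16,BCM16}, and cases governed by the OA manifold~\cite{DF18}. For the periodic Vlasov-Poisson equation, damping is proved for small, very regular perturbations~\cite{MV11}, and it fails for rough ones~\cite{LZ11}. Structural criteria for oscillations are known for firing-rate networks~\cite{NPC21,ZLHK23}, where each node is dissipative.

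In this Letter we prove Landau damping for smooth even coupling of any strength, positive H\"older frequency densities, and all data of finite entropy. We also identify exactly the circuits that can escape it. The main tool is an inequality that bounds coherence by the compression of phases.

\paragraph{Circuits with even coupling:}
We write $\av{u}=(2\pi)^{-1}\int_0^{2\pi}u\,d\theta$, $u_k=\av{ue^{-ik\theta}}$ and $(\Gamma*u)(\theta)=\av{\Gamma(\theta-\cdot)u}$. Population $\sigma\in\{1,\dots,n\}$ has frequency density $g_\sigma(\omega)$ and phase density $f^\sigma(\theta,\omega,t)\ge0$, with $\av{f^\sigma}=1$. With noise of strength $D\ge0$,
\begin{equation}
\partial_tf^\sigma+\partial_\theta[(\omega+v^\sigma)f^\sigma]=D\,\partial_\theta^2f^\sigma,\qquad
v^\sigma=\sum_\tau J_{\sigma\tau}\,\Gamma*\rho^\tau,\qquad
\rho^\sigma=\int f^\sigma g_\sigma\,d\omega .
\label{model}
\end{equation}
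Here $J$ is a real matrix, and $\Gamma\not\equiv0$ is real and smooth with $\av\Gamma=0$. Equation~\eqref{model} has a unique global weak solution, by the standard theory of mean-field equations with Lipschitz interaction~\cite{Szn91,Lan05}.

Averaging pulse-coupled oscillators with phase response curve $Q$ and pulse $P$ gives the coupling function $\av{Q(\theta+\cdot)P}$, whose mean we absorb into the frequencies. It is even whenever $P$ and $Q$ are. The EI-KM is the case
\begin{equation}
\Gamma(\theta)=-\cos\theta,\qquad
J=\begin{pmatrix}K_{EE}&-K_{EI}\\K_{IE}&-K_{II}\end{pmatrix},\qquad K_{\sigma\tau}\ge0 .
\label{EI}
\end{equation}

The order parameters are $Z_{\sigma,k}=\av{\rho^\sigma e^{ik\theta}}$, $k\neq0$, and $Z_{\sigma,1}=R_\sigma e^{i\Psi_\sigma}$. We define the total coherence, the entropy relative to incoherence, and the compression rate by
\begin{equation}
\mathcal R_\sigma^2=\sum_{k\ne0}|Z_{\sigma,k}|^2=\av{(\rho^\sigma-1)^2},\qquad
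S_\sigma=\int\av{f^\sigma\ln f^\sigma}\,g_\sigma\,d\omega,\qquad
\Lambda_\sigma=-\av{\rho^\sigma\partial_\theta v^\sigma}.
\end{equation}
Unless stated otherwise, we assume:
\begin{itemize}
\item[(H1)] Each $g_\sigma$ is positive and uniformly H\"older continuous on $\mathbb R$.
\item[(H2)] The initial entropy $S(0)=\sum_\sigma S_\sigma(0)$ is finite.
\end{itemize}
Lorentzians, Gaussians and their finite mixtures satisfy (H1). The initial phase densities need not be continuous in $\theta$ or in $\omega$.

\paragraph{Coherence requires compression:}
Let $B_\sigma(T)=2S_\sigma(0)+\int_0^T\Lambda_\sigma\,dt$ and $M=\|J\|\sup_k|k\Gamma_k|$. Set $\kappa=2$ if $D=0$, and $\kappa=9$ otherwise. Our first result does not require $\Gamma$ to be even.

\begin{theorem}\label{T1}
Under (H1) and (H2), for all $D\ge0$ and $T>0$,
\begin{equation}
\sum_\sigma\int_0^T\mathcal R_\sigma^2\,dt\le C\sum_\sigma B_\sigma(T),
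\label{main}
\end{equation}
where $C$ depends only on the $g_\sigma$ and on an upper bound for $M$. If $g_\sigma$ is a Lorentzian of half-width $\gamma_\sigma$, then $\int_0^T\mathcal R_\sigma^2\,dt\le\kappa B_\sigma(T)/\gamma_\sigma$, whatever the coupling.
\end{theorem}

For the proof we drop the index $\sigma$ and study one population driven by a \emph{given} field $v(\theta,t)$. The field has zero mean and is continuous in $t$ with values in $C^\infty$. We first take initial densities that are smooth in $\theta$ and bounded below, uniformly in $\omega$. Section~I.B of the Supplemental Material removes this restriction.

Let $(u,w)=\int_0^T\av{uw}\,dt$, with norm $\|\cdot\|$, and put
\begin{equation}
h_\omega=f(\cdot,\omega,\cdot)-1,\qquad m(\omega)=(v,h_\omega),\qquad
\beta(\omega)=2\av{f\ln f}\big|_{t=0}-(\partial_\theta v,h_\omega).
\end{equation}
Thus $\int\beta g\,d\omega=B(T)$. The entropy balance gives (Section~I.A)
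\begin{equation}
\sum_{k\ne0}\frac{|f_k(\omega,0)|^2+|f_k(\omega,T)|^2}{|k|}
+2D\int_0^T\sum_k|k|\,|f_k(\omega,t)|^2dt\le\kappa\,\beta(\omega).
\label{ent}
\end{equation}
In particular, $\beta$ and $B$ are nonnegative.

Two oscillators at the same phase feel the same field. Without noise they therefore pass each other at speed $\omega-\omega'$, however strong that field is. This suggests an interaction identity of the kind used for conservation laws and dispersive waves~\cite{Gli65,PV09}.

Let $u_\omega$ be the primitive of $h_\omega$ in $\theta$ with zero mean. Up to a function of $t$ alone, $\partial_tu_\omega=-(\omega+v)h_\omega-v+D\partial_\theta h_\omega$. Hence
\begin{align*}
\frac{d}{dt}\av{u_\omega h_{\omega'}}
&=\av{h_{\omega'}\partial_tu_\omega}-\av{h_\omega\partial_tu_{\omega'}}\\
&=-(\omega-\omega')\av{h_\omega h_{\omega'}}+\av{vh_\omega}-\av{vh_{\omega'}}+2D\av{h_{\omega'}\partial_\theta h_\omega}.
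\end{align*}
The cubic terms $\av{vh_\omega h_{\omega'}}$ have canceled. Integrating in time, we obtain
\begin{equation}
(\omega-\omega')\,(h_\omega,h_{\omega'})=m(\omega)-m(\omega')+W(\omega,\omega'),
\label{pair}
\end{equation}
where
\[
W=-\Big[\sum_{k\ne0}\frac{f_k(\omega)f_k(\omega')^*}{ik}\Big]_0^T
+2D\int_0^T\sum_kik\,f_k(\omega)f_k(\omega')^*\,dt .
\]

If $W$ vanished, the divided differences of $m$ would form a positive kernel, as in L\"owner's theory~\cite{Low34}. This leads us to the Cauchy transform $\tilde\chi(z)=\int\chi(\omega)(\omega-z)^{-1}d\omega$, $\Im z>0$. We use the following standard fact~\cite{Gar07}. The map $\chi\mapsto\tilde\chi$ is a bijection from real $L^2$ functions onto the Hardy space $H^2$. Moreover, $\tilde\chi(\cdot+i\eta)$ converges in $L^2$ as $\eta\downarrow0$, and the limit has imaginary part $\pi\chi$.

\begin{lemma}\label{L1}
Let $\phi_j=c_j+\tilde\chi_j$, $j=1,2$, with $c_j\in\mathbb R$ and real $\chi_j\in L^1\cap L^2$. If $\phi_1^2+\phi_2^2$ equals a constant $d^2$, then
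\begin{equation}
\Big\|c_1v-\int\chi_1h_\omega\,d\omega\Big\|^2\le d^2\|v\|^2+\pi\kappa\int(\chi_1^2+\chi_2^2)\,\beta\,d\omega .
\label{squares}
\end{equation}
\end{lemma}

\begin{proof}
Fix $j$ and omit it. Let $H_\eta(x)=x/(x^2+\eta^2)$. Multiply Eq.~\eqref{pair} by $\chi(\omega)\chi(\omega')H_\eta(\omega-\omega')$, integrate over both frequencies, and let $\eta\downarrow0$.

The left side tends to $\|\int\chi h_\omega d\omega\|^2$ by dominated convergence. Since $H_\eta*\chi=-\Re\tilde\chi(\cdot+i\eta)$ and $m$ is bounded, the terms with $m$ tend to $-2\int m\chi\Re\tilde\chi\,d\omega$. The Fourier transform of $H_\eta$ has modulus at most $\pi$. Applying Plancherel's theorem to each $\chi f_k$ and using Eq.~\eqref{ent}, we bound the term with $W$ by $\pi\kappa\int\chi^2\beta\,d\omega$.

On the real axis $\Im(\phi^2)=2\pi\chi\,(c+\Re\tilde\chi)$. Expanding the square therefore gives
\[
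\Big\|cv-\int\chi h_\omega\,d\omega\Big\|^2\le c^2\|v\|^2-\frac1\pi\int m\,\Im(\phi^2)\,d\omega+\pi\kappa\int\chi^2\beta\,d\omega .
\]
Add these inequalities for $j=1,2$. Letting $z\to i\infty$ shows that $d^2=c_1^2+c_2^2$. In particular $d^2$ is real, so the terms with $m$ cancel.
\end{proof}

Now let $g$ be any uniformly H\"older probability density, and put $G=\tilde g$. By the Plemelj-Privalov theorem, the boundary values of $G$ are uniformly continuous. They also lie in $L^2$. Hence $G$ is continuous on the closed upper half-plane and vanishes at infinity. It is real only at the real zeros of $g$.

\begin{lemma}\label{L2}
Let $a<0<b$, and suppose that $a<G(\omega)<b$ wherever $g(\omega)=0$. Then
\begin{equation}
\Big\|\rho-1+\frac{a+b}{2}\,v\Big\|^2\le\Big(\frac{b-a}{2}\Big)^2\|v\|^2+C(g,a,b)\,B(T).
\label{sector}
\end{equation}
\end{lemma}

\begin{proof}
The function $\Sigma(w)=\sqrt{(w-a)(b-w)}$ is analytic on the plane slit along $(-\infty,a]$ and $[b,\infty)$, and $\Sigma(w^*)=\Sigma(w)^*$. The values of $G$, their conjugates and $0$ form a compact subset of this slit plane. On that set $\Sigma$ has a Lipschitz constant $L$. Take
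\[
\phi_1=G-\frac{a+b}{2},\qquad\phi_2=\Sigma(G),\qquad\text{so that}\quad\phi_1^2+\phi_2^2=\Big(\frac{b-a}{2}\Big)^2 .
\]
Since $|\phi_2-\Sigma(0)|\le L|G|$, we have $\phi_2-\Sigma(0)\in H^2$, and so $\phi_2=\Sigma(0)+\tilde\chi_2$. Comparing $\Sigma(G)$ with $\Sigma(G^*)$ gives $|\chi_2|\le Lg$. Lemma~\ref{L1} now yields Eq.~\eqref{sector} with $C=9\pi(1+L^2)\max g$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
Under (H1), Lemma~\ref{L2} applies with $a=-b$ for \emph{every} $b>0$. Writing $X_\sigma=\|\rho^\sigma-1\|$, we get
\begin{equation}
X_\sigma^2\le b^2\|v^\sigma\|^2+C_b\,B_\sigma(T)<\infty .
\label{gain}
\end{equation}
By Parseval's identity,
\begin{equation}
\sum_\sigma\|v^\sigma\|^2\le\sum_\sigma\|\partial_\theta v^\sigma\|^2\le M^2\sum_\sigma X_\sigma^2 .
\label{field}
\end{equation}
Choosing $b^2M^2\le1/2$ proves Eq.~\eqref{main}.

For a Lorentzian, $|G|^2=\pi g/\gamma$ on the real axis. Since $\phi_2^2=b^2-G^2$,
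\[
2(\Im\phi_2)^2=|b^2-G^2|-\Re(b^2-G^2)\le2(\Re G)^2 .
\]
Thus $\chi_1^2+\chi_2^2\le|G|^2/\pi^2=g/(\pi\gamma)$. Insert this in Eq.~\eqref{squares} and let $b\to0$.
\end{proof}

\paragraph{Which circuits can oscillate:}
A \emph{loop} is a cyclic sequence of $p\ge2$ distinct populations $\sigma_1,\dots,\sigma_p$, with $\sigma_{p+1}=\sigma_1$. We call it \emph{active} if
\begin{equation}
p=2\ \text{ and }\ J_{\sigma_1\sigma_2}J_{\sigma_2\sigma_1}<0,\qquad\text{or}\qquad
p\ge3\ \text{ and }\ \prod_{j=1}^pJ_{\sigma_j\sigma_{j+1}}\ne\prod_{j=1}^pJ_{\sigma_{j+1}\sigma_j}.
\end{equation}
The first case is the EI loop. The second is a violation of Kolmogorov's criterion for detailed balance~\cite{Kel79}. Related conditions govern conserved quantities in finite oscillator networks~\cite{TCAD25,Pik26}.

\begin{theorem}\label{T2}
Let $\Gamma$ be even.

(a) Suppose that $J$ has no active loop and that (H1) and (H2) hold. Then, for every $D\ge0$,
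\begin{equation}
\sum_\sigma\int_0^\infty\mathcal R_\sigma^2\,dt\le C\,S(0),
\label{damp}
\end{equation}
where $C$ depends only on $J$, $\Gamma$ and the $g_\sigma$. Every $Z_{\sigma,k}(t)$ tends to zero. If $D=0$, then $f^\sigma(\theta+\omega t,\omega,t)$ converges in $L^1(g_\sigma\,d\omega\,d\theta)$ as $t\to\infty$.

(b) Suppose that $J$ has an active loop. There are arbitrarily small $D>0$ for which, with suitable Lorentzians $g_\sigma$, Eq.~\eqref{model} has a solution satisfying (H2) in which some $Z_{\sigma,k}$ rotates with constant nonzero modulus. For $\Gamma=-\cos\theta$ this also holds with $D=0$.
\end{theorem}

\begin{proof}
Decompose the directed graph of $J$ into strongly connected components. Under the hypothesis of (a), an edge between two populations of one component lies on a loop with nonzero product. The opposite edge is therefore present, and it has the same sign. The positive ratios $J_{\sigma\tau}/J_{\tau\sigma}$ multiply to one around every loop of edges. Hence there are weights $w_\sigma>0$ with $w_\sigma J_{\sigma\tau}=w_\tau J_{\tau\sigma}$ within each component.

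Since $\Gamma'$ is odd,
\begin{equation}
\Lambda_\sigma=\sum_\tau J_{\sigma\tau}A_{\sigma\tau},\qquad
A_{\sigma\tau}=-\av{(\rho^\sigma-1)\,\Gamma'*(\rho^\tau-1)}=-A_{\tau\sigma}.
\label{anti}
\end{equation}
So all internal connections of a component $U$ cancel in $\sum_{\sigma\in U}w_\sigma\Lambda_\sigma$. Let $X^2$ and $Y^2$ be the sums of $X_\sigma^2$ over $U$ and over the components upstream of $U$, respectively. Then $\sum_Uw_\sigma B_\sigma\le C\,[S(0)+XY]$. Each $B_\sigma$ is nonnegative, so Eq.~\eqref{gain} gives
\[
X^2\le b^2M^2(X^2+Y^2)+C_b'\,[S(0)+XY].
\]
For small $b$ this implies $X^2\le C\,[S(0)+Y^2]$, uniformly in $T$ and $D$. Induction over the components proves Eq.~\eqref{damp}.

Next, $|f_k|\le1$ and $|\partial_tf_k|\le|k|(|\omega|+\sup|v|)+Dk^2$. Since $g_\sigma$ is integrable, each $Z_{\sigma,k}$ is uniformly continuous in time. Being square integrable, it tends to zero. Convergence for $D=0$ follows from Eq.~\eqref{field} and Section~II. Part (b) is proved in Section~III.
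\end{proof}

Thus one population never sustains a rhythm, and two populations need an EI loop. With three populations a second mechanism appears: a one-way ring is active even if it is purely excitatory.

For one noise-free Lorentzian population, Theorem~\ref{T1} gives
\begin{equation}
\int_0^\infty\mathcal R^2\,dt\le\frac{4\,S(0)}{\gamma}
\label{four}
\end{equation}
for every even coupling. No smaller constant works, even for $J=0$ (Section~IV.A). Hypothesis (H2) cannot simply be dropped, because there are undamped states containing point masses (Section~IV.B).

\paragraph{Excitation leads inhibition:}
For the EI-KM, let $\Phi=\Psi_E-\Psi_I$. Equation~\eqref{anti} becomes
\[
\Lambda_E=K_{EI}R_ER_I\sin\Phi,\qquad\Lambda_I=K_{IE}R_ER_I\sin\Phi .
\]
Phases are therefore compressed only while excitation is ahead.

\begin{theorem}\label{T3}
Consider the model~\eqref{EI} under (H1). There is a constant $c>0$, depending only on the couplings and on $g_E,g_I$, with the following property. For every $D\ge0$ and every solution satisfying (H2), either $R_E$ and $R_I$ are square integrable and tend to zero, or
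\begin{equation}
\liminf_{T\to\infty}\frac{\int_0^TR_ER_I\sin\Phi\,dt}{\int_0^T(R_E^2+R_I^2)\,dt}\ge c .
\label{lead}
\end{equation}
\end{theorem}

\begin{proof}
Since $\mathcal R_\sigma^2\ge R_\sigma^2$, Theorem~\ref{T1} gives
\[
\int_0^T(R_E^2+R_I^2)\,dt\le2C\,S(0)+C\,(K_{EI}+K_{IE})\int_0^TR_ER_I\sin\Phi\,dt .
\]
If the left side is unbounded, divide by it. Otherwise use uniform continuity as above.
\end{proof}

Equation~\eqref{lead} extends the inequality $0<\Phi<\pi$, found for fixed points in Ref.~\cite{MP18}, to rhythms with arbitrary time dependence. It also shows that neither population can sustain a rhythm while the order parameter of the other is square integrable.

\paragraph{Bounded frequency distributions:}
If $g$ has bounded support, a collective wave can rotate at a frequency that no oscillator shares. For one population, the same method gives the exact threshold for global damping.

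\begin{theorem}\label{T4}
Let $n=1$ and let $\Gamma$ be even. Let $g$ be uniformly H\"older on $\mathbb R$ and positive exactly on a bounded interval $(\omega_-,\omega_+)$. Put
\[
\Delta=\inf_{k\ge1}\ \min_\pm\ [1+J\Gamma_kG(\omega_\pm)] .
\]
If $\Delta>0$, all conclusions of Theorem~\ref{T2}(a) hold under (H2). If $\Delta<0$ and $D=0$, there are rotating waves with nonzero coherence and arbitrarily small entropy.
\end{theorem}

\begin{proof}
Where $g$ vanishes, $G$ takes values between $G(\omega_+)<0$ and $G(\omega_-)>0$. If $\Delta>0$, choose $a<G(\omega_+)$ and $b>G(\omega_-)$ such that $1+aJ\Gamma_k$ and $1+bJ\Gamma_k$ exceed $\Delta/2$ for all $k\ne0$. Since $\Lambda=0$, Eq.~\eqref{sector} reads
\[
\int_0^T\sum_{k\ne0}(1+aJ\Gamma_k)(1+bJ\Gamma_k)\,|Z_k|^2\,dt\le2C\,S(0).
\]
This gives Eq.~\eqref{damp}, and the other conclusions follow as before. The waves for $\Delta<0$ are constructed in Section~IV.C.
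\end{proof}

The condition $\Delta>0$ says precisely that the noise-free dispersion functions $1+J\Gamma_kG(z)$ have no zeros with $\Im z\ge0$. Here, then, the linear stability criterion implies global nonlinear damping.

\emph{Conclusions:}
We have studied Kuramoto circuits with smooth even coupling, positive H\"older frequency densities and initial states of finite entropy.
(i) Without an active loop, every order parameter decays, at any coupling strength and with a bound uniform in the noise.
(ii) In that case the noise-free solution scatters to free rotation.
(iii) Every circuit with an active loop has a rhythm for suitable frequencies and weak noise.
(iv) In every sustained rhythm of the EI-KM, excitation leads inhibition in the sense of Eq.~\eqref{lead}.
These results concern the averaged model in the thermodynamic limit. We do not claim a pointwise decay rate in (i), or stability of the rhythms in (iii).

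\section*{Supplemental Material}

\subsection*{I. Entropy estimates}

\emph{A. Proof of Eq.~\eqref{ent}.}
Fix $\omega$, and let $s=\av{f\ln f}$ and $F=\av{(\partial_\theta f)^2/f}$. Integration by parts gives $\dot s=-\av{f\partial_\theta v}-DF$. Therefore
\[
\beta=s(0)+s(T)+D\int_0^TF\,dt .
\]
Since $2\sqrt2\,\pi<9$, it suffices to show that
\begin{equation}
\sum_{k\ne0}\frac{|f_k|^2}{|k|}\le2s,\qquad\sum_k|k|\,|f_k|^2\le\sqrt2\,\pi F .
\label{two}
\end{equation}

The first bound is the known dual form of the Lebedev-Milin inequality~\cite{Dur83}. That inequality states that $\ln\av{e^u}\le\sum_{k\ge1}k|u_k|^2$ for smooth real $u$ of zero mean. Jensen's inequality gives $s\ge\av{fu}-\ln\av{e^u}$, and we take $u_k=f_k/|k|$. The weight $1/|k|$ also appears in Dietert's energy method for sine coupling~\cite{Die16}.

For the second bound, let $y=\max|f-1|$. Then $y\le\pi\av{|\partial_\theta f|}\le\pi\sqrt F$. Moreover,
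\[
\av{(f-1)^2}=\av{f(f-1)}\le\min(y,y^2),\qquad\av{(\partial_\theta f)^2}\le(1+y)F .
\]
By the Cauchy-Schwarz inequality,
\[
\Big(\sum_k|k|\,|f_k|^2\Big)^2\le\min(y,y^2)(1+y)F\le2y^2F\le2\pi^2F^2 .
\]

\emph{B. Rough initial data.}
Keep $v$ fixed, and convolve the initial density in $\theta$ with a narrow heat kernel. The new density is bounded below and has bounded $\theta$-derivatives, uniformly in $\omega$. These properties persist on $[0,T]$, because the change of variable $\theta\to\theta-\omega t$ removes $\omega$ from the drift without altering the bounds on $v$. So the computations in the main text apply.

By Jensen's inequality, the convolution does not increase $S(0)$. The linear equation is a contraction in $L^1$. As the kernel shrinks, $\rho$ therefore converges in $L^1$, uniformly in time, and $\int_0^T\Lambda\,dt$ converges too. By Fatou's lemma, Eq.~\eqref{sector} and the Lorentzian bound pass to the limit. So does the inequality $B\ge0$.

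\subsection*{II. Scattering}

The next lemma is an analog, for general flows on the circle, of the existence of wave operators for Dirac operators with square integrable potentials~\cite{Den04}.

\begin{lemma}\label{L3}
Let $D=0$ and $\int_0^\infty\av{(\partial_\theta v)^2}\,dt<\infty$. For every density $g$ and every initial density, $f(\theta+\omega t,\omega,t)$ converges in $L^1(g\,d\omega\,d\theta)$.
\end{lemma}

\emph{A. A test population.}
Replace $[0,T]$ by $[t_1,t_2]$, and let $N=\|\partial_\theta v\|\ge\|v\|$ on this interval. Consider the solution $q$ of the driven equation with $q=1$ at time $t_1$. In this section $h_\omega$, $m$ and $\beta$ refer to $q$, so that
\[
\beta=-(\partial_\theta v,h_\omega)=\av{q\ln q}\big|_{t_2}.
\]
We claim that for every $\lambda>0$,
\begin{equation}
\text{each of the sets }\{\beta>\lambda\},\ \{m>\lambda\},\ \{m<-\lambda\}\ \text{ has Lebesgue measure at most }20N^2/\lambda .
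\label{weak}
\end{equation}

Let $V$ be a bounded measurable subset of one of these sets. We use its Ahlfors function~\cite{Pom60},
\[
\phi_1(z)=\tanh\Big(\frac14\int_V\frac{d\omega}{\omega-z}\Big).
\]
The argument $w$ of $\tanh$ lies in the strip $0\le\Im w\le\pi/4$. There $|\tanh w|\le\min(1,2|w|)$ and $\Im\tanh w\ge0$. Hence $\phi_1=\tilde\chi_1$ with $0\le\chi_1\le1/\pi$, and $\chi_1=0$ almost everywhere off $V$. The behavior at infinity gives $\int\chi_1\,d\omega=|V|/4$.

Put $\phi_2=\sqrt{2-\phi_1^2}$. Then $\phi_2-\sqrt2\in H^2$ and $\Re\phi_2\ge1$. The relation $\Re\phi_2\,\Im\phi_2=-\Re\phi_1\,\Im\phi_1$ shows that $|\chi_2|\le\chi_1$. For $X=\|\int\chi_1h_\omega\,d\omega\|$, Lemma~\ref{L1} gives
\[
X^2\le2N^2+4\int\chi_1\beta\,d\omega\le2N^2+4NX ,
\]
and so $X\le5N$. Both $|\int\chi_1\beta\,d\omega|$ and $|\int\chi_1m\,d\omega|$ are at most $NX$. Therefore $\lambda|V|/4\le5N^2$, which proves Eq.~\eqref{weak}.

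\emph{B. Convergence of the flow.}
Let $\Theta_t(x)=\theta(t)-\omega t$, where $\dot\theta=\omega+v(\theta,t)$ and $\theta(0)=x\in\mathbb R$. The map $\Xi=\Theta_{t_2}\circ\Theta_{t_1}^{-1}$ carries the uniform density to a translate of $q(t_2)$. A change of variables and Pinsker's inequality give
\[
\av{\Xi-\mathrm{id}}=m,\qquad\av{\Xi'-1-\ln\Xi'}=\beta,\qquad\av{|\Xi'-1|}=\av{|q(t_2)-1|}\le\sqrt{2\beta}.
\]
Consequently,
\[
\max|\Theta_{t_2}-\Theta_{t_1}|\le|m|+2\pi\sqrt{2\beta},\qquad\av{|\Theta_{t_2}'-\Theta_{t_1}'|}\le\sqrt{2\beta}.
\]
Now $N\to0$ as $t_1,t_2\to\infty$. By Eq.~\eqref{weak}, $\Theta_t$ is Cauchy in measure as a function of $\omega$ with values in $W^{1,1}(0,2\pi)$. Call its limit $\Theta_\infty$. Every sequence of times tending to infinity has a subsequence along which $\Theta_t\to\Theta_\infty$ for almost every $\omega$. Fix such a subsequence.

Equation~\eqref{weak} with $t_1=0$ shows that $\liminf\av{\Theta_t'-1-\ln\Theta_t'}<\infty$ for almost every $\omega$. By Fatou's lemma, $\Theta_\infty'>0$ almost everywhere. Thus $\Theta_\infty$ and its inverse are absolutely continuous.

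It follows that the operators $U_tu=(u\circ\Theta_t)\Theta_t'$ are surjective isometries of $L^1$ on the circle, including for $t=\infty$. They converge strongly to $U_\infty$, as one checks on continuous $u$. Writing $f_{\rm in}$ for the initial density, we have $f(\cdot+\omega t,\omega,t)=U_t^{-1}f_{\rm in}$, and
\[
\av{|U_t^{-1}f_{\rm in}-U_\infty^{-1}f_{\rm in}|}=\av{|f_{\rm in}-U_tU_\infty^{-1}f_{\rm in}|}\to0 .
\]
This quantity is at most $2$, so we may integrate against $g$. The limit does not depend on the subsequence, which proves Lemma~\ref{L3}.

\subsection*{III. Rhythms from active loops}

\emph{A. A pattern that compresses every participating population.}
Call a nonzero $\xi\in\mathbb C^n$ \emph{compressing} if $\Im[\xi_\sigma^*(J\xi)_\sigma]>0$ for all $\sigma$ in its support.

\begin{lemma}\label{L4}
If $J$ has an active loop, there is a compressing vector whose support $U$ satisfies $J_{\sigma\tau}=0$ for all $\sigma\notin U$ and $\tau\in U$.
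\end{lemma}

\begin{proof}
Take a shortest active loop and label it $1,\dots,p$, with indices modulo $p$. We first find a compressing vector supported on it. If $p=2$, take $\xi_1=1$ and $\xi_2=iJ_{12}$.

If $p\ge3$, no pair is active, so the two products around the loop differ and do not have opposite signs. Orient the loop so that $\prod_jJ_{j,j+1}$ has the larger modulus. Then $r_j=J_{j+1,j}/J_{j,j+1}\ge0$ and $\prod_jr_j<1$.

The loop has no chords. Indeed, suppose $J_{ij}\ne0$ for distinct nonadjacent $i,j$. The two shorter loops through this chord are not active, so
\[
J_{ij}=J_{ji}\,r_jr_{j+1}\cdots r_{i-1},\qquad J_{ji}=J_{ij}\,r_ir_{i+1}\cdots r_{j-1}.
\]
These relations force $\prod_jr_j=1$, a contradiction.

For $\xi$ supported on the loop, put $y_j=J_{j,j+1}\Im(\xi_j^*\xi_{j+1})$. Then
\[
\Im[\xi_j^*(J\xi)_j]=y_j-r_{j-1}y_{j-1}.
\]
The system $y_j=1+r_{j-1}y_{j-1}$ has a positive solution, given by a convergent geometric series. To realize it, set $\xi_1=1$ and choose $\xi_2,\dots,\xi_{p-1}$ in turn. Each is constrained to a line that misses the origin, so we can take $\xi_{p-1}\notin\mathbb R$. The prescribed values of $y_{p-1}$ and $y_p$ then give two independent real linear equations for $\xi_p$.

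Finally, take a compressing vector with maximal support $U$. Suppose $J_{\sigma\tau}\ne0$ for some $\sigma\notin U$ and $\tau\in U$. After a small change of $\xi_\tau$, the number $c=(J\xi)_\sigma$ is nonzero. Set $\xi_\sigma=-i\eta c$ with small $\eta>0$. Then $\Im[\xi_\sigma^*(J\xi)_\sigma]=\eta|c|^2>0$, and the other inequalities persist. This contradicts maximality.
\end{proof}

Populations outside $U$ receive no input from $U$, so we may leave them incoherent. From now on we restrict $J$ to $U$. It suffices to find a solution with a constant nonzero order parameter, since shifting all frequencies by a common amount makes it rotate.

\emph{B. Cosine coupling without noise.}
Take Lorentzians with centers $\bar\omega_\sigma$ and half-widths $\gamma_\sigma$. Take initial densities that are Poisson kernels independent of $\omega$; these satisfy (H2). The first order parameters $Z_\sigma=Z_{\sigma,1}$ then obey exactly the OA equations~\cite{OA08,MP18}
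\[
\dot Z_\sigma=i(\bar\omega_\sigma+i\gamma_\sigma)Z_\sigma-\tfrac i2\big[(JZ)_\sigma+Z_\sigma^2(JZ)_\sigma^*\big].
\]
Scale $\xi$ so that all $|\xi_\sigma|<1$, and let $\nu_\sigma=(J\xi)_\sigma/\xi_\sigma$. Then $Z=\xi$ is a fixed point for $\bar\omega_\sigma+i\gamma_\sigma=(\nu_\sigma+|\xi_\sigma|^2\nu_\sigma^*)/2$. The widths are positive because $\Im\nu_\sigma>0$.

\emph{C. General even coupling with weak noise.}
Fix $k\ge1$ with $\Gamma_k\ne0$. After conjugating $\xi$ if necessary, the numbers $\mu_\sigma=\Gamma_k(J\xi)_\sigma/\xi_\sigma$ have positive imaginary parts. Let $0<D<\min_\sigma\Im\mu_\sigma/k$. Let $\mathcal A$ be the Banach space of real, $2\pi/k$-periodic functions of zero mean with norm $\sum_l|u_l|<\infty$.

A stationary density $1+h$ in a field $v\in\mathcal A$ solves
\[
h_l=-\frac{(v+vh)_l}{\omega-iDl},\qquad l\ne0 .
\]
For $\|v\|_{\mathcal A}<D$, iteration gives a solution $h\in\mathcal A$ as a power series in $v$, convergent uniformly in $\omega$. Let $\mathcal N(v,\zeta)$ be its average over the Lorentzian with parameter $\zeta=\bar\omega-i\gamma$. This map is smooth, since the Lorentzian depends smoothly on $\zeta$ in $L^1$. By the residue theorem, its linear part in $v$ multiplies $v_l$ by $-1/(\zeta-iDl)$ for $l>0$.

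We seek $\rho^\sigma=1+\varepsilon u^\sigma$ with $u^\sigma=2\Re(\xi_\sigma e^{ik\theta})+w^\sigma$, where $w^\sigma\in\mathcal A$ contains only modes $|l|>k$. The unknowns are $w$ and the $\zeta_\sigma$. Self-consistency requires
\[
u^\sigma-\varepsilon^{-1}\mathcal N\big(\varepsilon\,\Gamma*(Ju)^\sigma,\zeta_\sigma\big)=0 .
\]
The left side extends smoothly to $\varepsilon=0$, where its mode $l>0$ is
\[
u_l^\sigma+\frac{\Gamma_l(Ju_l)_\sigma}{\zeta_\sigma-iDl}.
\]
It vanishes for $w=0$ and $\zeta_\sigma=iDk-\mu_\sigma$, which corresponds to positive widths.

At this point the derivative with respect to $(\zeta,w)$ is block diagonal. On mode $k$, it multiplies the variation of $\zeta_\sigma$ by $-\xi_\sigma/\mu_\sigma\ne0$. On mode $l>k$, it acts on $w_l$ by the matrix
\[
1-\Gamma_l\,\mathrm{diag}\big[\mu_\sigma+iD(l-k)\big]^{-1}J .
\]
The determinant of this matrix is rational in $D$ and tends to $1$ as $D\to\infty$. So, outside a countable set of $D$, all these matrices are invertible. They tend to the identity as $l\to\infty$, so their inverses are uniformly bounded.

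The implicit function theorem now gives a solution for small $\varepsilon\ne0$. Its densities are positive and bounded, and $\rho_k^\sigma=\varepsilon\xi_\sigma\ne0$. This completes the proof of Theorem~\ref{T2}(b).

\subsection*{IV. Sharpness}

\emph{A. The constant in Eq.~\eqref{four}.}
Let $J=0$, and let $V$ be a short interval around the center of the Lorentzian. Take the initial density $1+2\varepsilon\cos(\theta+\omega t_0)$ for $\omega\in V$, and $1$ otherwise. Then $S(0)\sim\varepsilon^2\int_Vg\,d\omega$ as $\varepsilon\to0$. By Plancherel's theorem, $\int_0^\infty\mathcal R^2dt\to4\pi\varepsilon^2\int_Vg^2d\omega$ as $t_0\to\infty$. As $V$ shrinks, the ratio approaches $4\pi\max g=4/\gamma$.

\emph{B. Point masses.}
Let $n=1$, $D=0$ and $\Gamma=-\cos\theta$, and let $g$ be a Lorentzian with positive center. Consider the field $v=-\cos\theta$. For $|\omega|<1$, put half of the mass at each root of $\cos\theta=\omega$. For $|\omega|>1$, use the density proportional to $|\omega-\cos\theta|^{-1}$.

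This state is stationary and even in $\theta$. Its mean of $\cos\theta$ is odd in $\omega$ and positive for $\omega>0$, so $Z_1>0$. It is therefore an undamped, self-consistent state for $J=1/Z_1$.

\emph{C. Rotating waves for $\Delta<0$.}
By the intermediate value theorem, $1+J\Gamma_kG(\Omega_0)=0$ for some $k\ge1$ and some real $\Omega_0\notin[\omega_-,\omega_+]$. Since $\Gamma_l\to0$, we may take $k$ to be the largest index satisfying this equation at $\Omega_0$.

For small even $u\in\mathcal A$ and $\Omega$ near $\Omega_0$, put $v=J\Gamma*u$ and
\[
f=\frac{(\omega-\Omega+v)^{-1}}{\av{(\omega-\Omega+v)^{-1}}},\qquad\omega\in[\omega_-,\omega_+].
\]
Then $f(\theta-\Omega t,\omega)$ solves Eq.~\eqref{model} provided that $1+u-\int fg\,d\omega=0$. This equation is smooth in $(u,\Omega)$, and $u=0$ solves it for all $\Omega$. Its linearization multiplies $u_l$ by $1+J\Gamma_lG(\Omega)$.

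At $\Omega_0$ the kernel is spanned by $\cos k\theta$, and the range is the closed span of the remaining modes. The $\Omega$-derivative of the linearization maps the kernel out of this range, because $G'(\Omega_0)=\int g\,(\omega-\Omega_0)^{-2}d\omega>0$. These are the hypotheses of the Crandall-Rabinowitz theorem~\cite{CR71}, which gives solutions with $u\ne0$ arbitrarily close to $(0,\Omega_0)$. Their entropy tends to zero with $u$. This completes the proof of Theorem~\ref{T4}.

\end{document}
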